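# The Limits of Majorisation Bounds for Controlled Thermal Ladders: Displaced Levels and a Dual Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much do majorisation bounds on reachable sets depend on the energy levels being equidistant? We answer this for the $n$-level thermal ladder of Schulte-Herbrüggen, vom Ende and Dirr under full unitary control, at a fixed ratio $g$ of level spacing to temperature. — If the levels are displaced by at most $\varepsilon T$, with $\varepsilon$ small, the Gibbs bound persists uniformly in $n$ once the Boltzmann factor $e^{-g}$ is replaced by $\min\{e^{-g},\tanh^2(g/4)\}-O(\varepsilon)$. This value is optimal as $n\to\infty$ and $\varepsilon\to0$. Thus the original bound is uniformly stable in operator norm exactly when $g\ge2\ln(1+\sqrt2)$. If only the gaps are kept close to uniform, there is a threshold at $n^{-2/3}$. Below it the bound survives asymptotically. Above it there are ladders, at every $g>0$, which reach every fixed spectrum as $n\to\infty$, pure states included. Neither instability occurs in the toy model of permutations.

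## 1. Introduction

Consider the bilinear control system $\Sigma$ on the set $\mathcal D(n)$ of density matrices,

$$\dot\rho=-\mathrm i\Big[H_0+\sum\nolimits_ju_j(t)H_j,\rho\Big]-\gamma(t)\Gamma(\rho),\qquad \Gamma(\rho)=\sum\nolimits_i\Big(\tfrac12\{V_i^\dagger V_i,\rho\}-V_i\rho V_i^\dagger\Big),$$

with $\gamma(t)\in\{0,1\}$ and a controllable unitary part. Let $\mathcal S$ be the closed semigroup generated by all unitary conjugations and all $e^{-t\Gamma}$, $t\ge0$. By Trotter's formula, the closed reachable set is $\mathfrak{reach}_\Sigma(\rho_0)=\mathcal S\rho_0$. The *toy model* $\Lambda$ of [1, 2] keeps only diagonal states and permutations.

The finite-temperature bounds of [1] are proved for $\Lambda$ under *Assumption A*, that $H_0$ has equidistant eigenvalues. Here we determine how far they extend to $\Sigma$ when Assumption A holds only approximately.

*Specification of the Model* — Let $H_0=\operatorname{diag}(E_1\le\dots\le E_n)$ and $0<T<\infty$. Put

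$$g_k=\frac{E_{k+1}-E_k}{T},\qquad \theta_k=\Theta(g_k):=\arctan e^{-g_k/2},\qquad r_k=\sqrt{k(n-k)}.$$

We use the Lindblad terms of [1], with the angles as in [2, Eq. (10)]:

$$V_1=\sum_{k=1}^{n-1}r_k\cos\theta_k\;e_ke_{k+1}^\top,\qquad V_2=\sum_{k=1}^{n-1}r_k\sin\theta_k\;e_{k+1}e_k^\top .\tag{1}$$

Diagonal states relax to $\rho_{\sf Gibbs}=\operatorname{diag}(d)$, where $d_k\propto e^{-E_k/T}$.

Fix a reference gap $g>0$, and let $\theta=\Theta(g)$ and $q=e^{-g}=\tan^2\theta$. We measure the deviation from Assumption A in the levels and in the gaps:

$$\varepsilon=\min_{c\in\mathbb R}\max_k|E_k/T-kg-c|,\qquad \delta=\max_k|g_k-g|\le2\varepsilon .$$

For a decreasing $z$ in the standard simplex $\Delta^{n-1}$, let

$$M(z)=\{\rho\in\mathcal D(n)\mid\rho\prec\operatorname{diag}z\},\qquad z_{\le k}=z_1+\dots+z_k.$$

For $0<p<1$, call $z$ *$p$-steep* if $z_{k+1}\le pz_k$ for all $k$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are the trace and Hilbert–Schmidt norms.

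## 2. State-of-the-Art

Two facts about the toy model are known.

**Theorem A** ([2, Lemmas 2 and 3]). *Suppose the only jumps are $k+1\to k$, each with a positive rate, as for $T=0$. Then the reachable set of every initial vector is dense in the simplex.*

Indeed, relaxation leads to the ground state. Conversely, run the flow backwards from a target supported on the lowest $k$ levels. In finite time one of these $k$ entries vanishes. Permuting it to position $k$ and repeating leads back to the ground state.

**Theorem B** ([1, Thm. 6]; see also [2, Thm. 3] and [3, Thm. 7]). *Under Assumption A, $\mathfrak{reach}_\Lambda(x_0)\subseteq\{x\mid x\prec z\}$. Here $z$ is the extreme point of the $d$-majorisation polytope of $x_0^\downarrow$ that majorises this polytope. For $x_0=d$ one has $z=d$.*

The partial sums of this $z$ lie on a concave thermomajorisation curve. Hence $z_k/d_k$ decreases, which means that $z$ is $q$-steep.

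The closest further work is as follows.

- In [3], the toy model is solved for three levels.
- In [4, 5], $\Sigma$ is reduced to a system on the simplex, and [5] relates coolability to common eigenvectors of the Lindblad terms. Our Lemma 2 uses this reduction, and our examples construct approximate common eigenvectors.
- Lemma 1 follows the tangency argument of [2]. Partial sums of eigenvalues were used in a similar way in [6] for zero-temperature ladders.
- Geometric distributions are known as limits of repeated two-level cooling [7].
- The exponent $2/3$ is that of planar spin squeezing [8]. Lemma 4 is a version of that uncertainty relation for projections.

We know of no earlier determination of how the bound behaves, uniformly in $n$, as Assumption A is relaxed.

## 3. Relation to Toy Models

For an orthogonal projection $P$ and $Q=\mathbb 1-P$, define

$$\mathrm{In}(P)=\sum\nolimits_i\|PV_iQ\|_2^2,\qquad \mathrm{Out}(P)=\sum\nolimits_i\|QV_iP\|_2^2 .$$

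The next lemma holds for arbitrary Lindblad terms.

**Lemma 1.** *Let $z\in\Delta^{n-1}$ be decreasing with $z_1>z_n$. Suppose $z_{k+1}\mathrm{In}(P)\le z_k\mathrm{Out}(P)$ for all $1\le k<n$ and all $P$ of rank $k$. Then $M(z)$ is invariant under $\mathcal S$.*

*Proof.* Let $\rho$ have spectrum $z$, and let $P$ have rank $k$ with $\operatorname{tr}P\rho=z_{\le k}$. Then $P$ commutes with $\rho$, and $P\rho\ge z_kP$, $Q\rho\le z_{k+1}Q$. Hence

$$-\operatorname{tr}P\Gamma(\rho)=\sum\nolimits_i\big(\operatorname{tr}PV_iQ\rho V_i^\dagger-\operatorname{tr}QV_iP\rho V_i^\dagger\big)\le z_{k+1}\mathrm{In}-z_k\mathrm{Out}\le0 .$$

The set $M(z)$ is the convex hull of the states with spectrum $z$. So $-\operatorname{tr}P\Gamma(\rho)\le0$ for every $\rho\in M(z)$ with $\operatorname{tr}P\rho=z_{\le k}$.

Add $\kappa(\mathbb 1/n-\rho)$, $\kappa>0$, to the vector field. Since $z_{\le k}>k/n$, the inequality becomes strict. By compactness, whenever

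$$\max_{P\ne0,\mathbb 1}\big(\operatorname{tr}P\rho(t)-z_{\le\operatorname{rank}P}\big)$$

vanishes, it is negative immediately afterwards. Thus $M(z)$ is invariant under the modified flow. Let $\kappa\to0$. Unitary invariance is clear. ∎

**Corollary 1.**

*(a) If $\varepsilon=0$ and $z$ is $q$-steep, then $M(z)$ is invariant under $\mathcal S$. So Theorem B holds for $\Sigma$.*

*(b) For any $H_0$ and any $qe^{-\delta}$-steep $z$, the set $\{x\mid x\prec z\}$ is invariant under the toy model.*

*Proof.* Consider a pair of Lindblad terms $aV$, $bV^\dagger$ with $a\ge b>0$. Put $x=\|PVQ\|_2^2$ and $y=\|QVP\|_2^2$. The pair contributes $a^2x+b^2y$ to In, and it contributes

$$b^2x+a^2y\ge(b/a)^2(a^2x+b^2y)$$

to Out. This gives (a). For (b), treat each summand in (1) as a separate Lindblad term, which leaves the action on diagonal states unchanged. The $k$-th pair has $(b/a)^2=e^{-g_k}\ge qe^{-\delta}$. ∎

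So the toy model is insensitive to small $\delta$, in every dimension. However, $\Sigma$ also contains a toy model for every other orthonormal basis.

**Lemma 2.** *Fix $m$ and $A_1,A_2\in\mathbb C^{m\times m}$. Suppose that for all large $n$ there are an isometry $\Psi:\mathbb C^m\to\mathbb C^n$, diagonal matrices $D_1,D_2$ and a number $\omega>0$ such that*

$$\omega^{-1}(V_i\Psi-\Psi D_i)-\Psi A_i\to0\qquad(i=1,2).\tag{2}$$

*Let $\Lambda'$ be the $m$-level toy model in which the jump $l\to j$, $j\neq l$, has rate $\sum_i|(A_i)_{jl}|^2$. If $y\in\overline{\mathfrak{reach}_{\Lambda'}(x)}$, then the trace distance from $\Psi\operatorname{diag}(y)\Psi^\dagger$ to $\mathfrak{reach}_\Sigma(\Psi\operatorname{diag}(x)\Psi^\dagger)$ tends to $0$.*

*Proof.* Complete the columns of $\Psi$ to an orthonormal basis $(\psi_j)$. Let $\bar\Gamma$ be the average of the conjugates of $\Gamma$ by all sign matrices diagonal in this basis. Trotter's formula gives $e^{-t\bar\Gamma}\in\mathcal S$.

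On states diagonal in this basis, $-\omega^{-2}\bar\Gamma$ acts as the Markov generator $L_n$ with rates $\omega^{-2}\sum_i|\langle\psi_j,V_i\psi_l\rangle|^2$. Let $L$ be the generator of $\Lambda'$, and let $\iota$ denote padding with zeros. By (2), each column of $L_n\iota-\iota L$ tends to $0$ in $\ell^1$. Stochastic matrices contract $\ell^1$, so

$$e^{tL_n}\iota-\iota e^{tL}=\int_0^te^{(t-s)L_n}(L_n\iota-\iota L)e^{sL}\,\mathrm ds\to0$$

for each fixed $t$. Permutations are implemented exactly. Hence every fixed finite protocol of $\Lambda'$ is reproduced with vanishing error. ∎

## 4. Thermal States and the Dual Temperature

Let $d^n(p)\in\Delta^{n-1}$ be proportional to $(1,p,\dots,p^{n-1})$. We use the following elementary fact about decreasing probability vectors:

$$y_k=h_kx_k\ \text{ with }h\text{ non-increasing}\quad\Longrightarrow\quad x\prec y.\tag{3}$$

It holds because $y-x$ changes sign at most once. For example, $d\prec d^n(p)$ whenever $p\le qe^{-\delta}$.

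**Definition 1.** The *dual Boltzmann factor* is

$$q^*=\tanh^2(g/4)=\tan^2(\pi/4-\theta).$$

We write $\hat q=\min\{q,q^*\}$.

With $q^*=e^{-g^*}$, this reads $\sinh(g/2)\sinh(g^*/2)=1$, which has the form of the Kramers–Wannier relation [9]. One has $q^*<q$ exactly when

$$g<g_c:=2\ln(1+\sqrt2).$$

A hotter bath has a colder dual.

To compare different dimensions, let $\mathcal P\subset\ell^1$ be the set of decreasing probability sequences, and put

$$\mathcal P(p)=\{x\in\mathcal P\mid x_{\le k}\le1-p^k\text{ for all }k\}.$$

This is the majorisation set of the infinite geometric distribution, and $\mathcal P(0)=\mathcal P$.

Now fix $g$ and take one Hamiltonian for each large $n$, with deviations $\varepsilon_n$ and $\delta_n$. Let $\mathcal R_n\subset\mathcal P$ consist of the ordered spectra, padded with zeros, of the states in $\mathfrak{reach}_\Sigma(\rho_{\sf Gibbs})$. Define

$$\mathcal R_\infty=\{x\in\mathcal P\mid\operatorname{dist}_{\ell^1}(x,\mathcal R_n)\to0\}.$$

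Since $\rho_{\sf Gibbs}$ is reachable from every state, the lower bounds below apply to all initial states.

## 5. Overview of New Results

The first result is an upper bound that does not depend on the dimension.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $n\ge2$, $g>0$ and $H_0$ with $p:=\hat q-C_0\varepsilon>0$, and for every $p$-steep $z$, the set $M(z)$ is invariant under $\mathcal S$. In particular,*

$$\mathfrak{reach}_\Sigma(\rho_{\sf Gibbs})\subseteq M\big(d^n(p)\big),$$

*and $\varepsilon_n\to0$ implies $\mathcal R_\infty\subseteq\mathcal P(\hat q)$.*

At $\varepsilon=0$, Corollary 1 allows $p=q$. For $g<g_c$ the jump from $q$ to $\hat q$ is nevertheless unavoidable.

**Theorem 2.** *Fix $g>0$, and let $\eta_n\to0$ with $n^{2/3}\eta_n\to\infty$. Raise every second level in the upper half of the ladder:*

$$E_k/T=kg+\eta_n\,\mathbf 1_{\{k\text{ even},\ k>n/2\}}.$$

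*Then $\varepsilon_n=\eta_n/2$, $\delta_n=\eta_n$ and $\mathcal R_\infty=\mathcal P(\hat q)$.*

Thus the Gibbs bound is stable in operator norm, uniformly in $n$, if and only if $g\ge g_c$. Take the angle $\theta=\pi/6$ used for illustration in [1]. Under Assumption A, the largest reachable eigenvalue tends to $2/3$. The vanishing displacement in Theorem 2 raises it to $4\sqrt3-6\approx0.928$.

The scale $n^{-2/3}$ cannot be improved.

**Theorem 3.** *Fix $g>0$ and suppose $n^{2/3}\delta_n\to0$. For every $\eta>0$ and all large $n$, each $q$-steep $z$ admits a decreasing $z'\succ z$ such that $\|z'-z\|_1\le\eta$ and $M(z')$ is invariant under $\mathcal S$. In particular, $\mathcal R_\infty\subseteq\mathcal P(q)$.*

Above this scale, closeness of the gaps alone gives no restriction in the limit.

**Theorem 4.** *Fix $g>0$.*

*(a) Let $\bar\varepsilon_n\to\infty$ and $n^{2/3}\bar\delta_n\to\infty$, however slowly. There are Hamiltonians with $\varepsilon_n\le\bar\varepsilon_n$ and $\delta_n\le\bar\delta_n$ for large $n$, for which $\mathcal R_\infty=\mathcal P$.*

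*(b) One also has $\mathcal R_\infty=\mathcal P$ for the quadratic spectra $g_k=g+\chi_n(k-n/2)$, provided $n^{4/3}\chi_n\to+\infty$ and $n\chi_n\to0$.*

The table gives the largest $p$ such that $\mathcal R_\infty\subseteq\mathcal P(p)$ for all Hamiltonians within the stated tolerances.

| tolerance for $\delta_n$ | tolerance for $\varepsilon_n$ | optimal $p$ |
|---|---|---|
| $\ll n^{-2/3}$ | arbitrary | $e^{-g}$ |
| $\gg n^{-2/3}$ | $\gg n^{-2/3}$ and $\to0$ | $\min\{e^{-g},\tanh^2(g/4)\}$ |
| $\gg n^{-2/3}$ | $\to\infty$ | $0$ |

## 6. Proofs

In Sections 6.1–6.3, $C$ and the constants in $O(\cdot)$ are absolute. Note that

$$\Theta'(x)=-\frac1{4\cosh(x/2)},\qquad\text{so}\qquad|\Theta'|\le\tfrac14,\quad|\Theta''/\Theta'|\le\tfrac12,\quad4\Theta'(g)=-\sin2\theta .$$

### 6.1 Two quadratic forms

Fix a projection $P$. For a real sequence $f$ with $f_0=f_n=0$, put $S_f=\sum_kf_ke_ke_{k+1}^\top$. Define

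$$\mathcal E_+(f,h)=\operatorname{Re}\langle PS_fQ,PS_hQ\rangle,\qquad\mathcal E_-(f,h)=\operatorname{Re}\langle QS_fP,QS_hP\rangle,$$

using the Hilbert–Schmidt product. Let $\mathcal E=\mathcal E_++\mathcal E_-$ and $\mathcal F=\mathcal E_+-\mathcal E_-$. A single argument denotes the quadratic form. Since $\mathcal F(f)=\operatorname{tr}P[S_f,S_f^\dagger]$, we have

$$\mathcal F(f,h)=\sum\nolimits_kf_kh_k(P_{kk}-P_{k+1,k+1}),\qquad|\mathcal F(f,h)|\le\sqrt{\mathcal E(f)\mathcal E(h)}.\tag{4}$$

Also,

$$\mathcal E(f)\le2\|f\|_\infty^2\operatorname{rank}P.\tag{5}$$

Extend the matrix $P$ by zeros, and let $P'_{jl}=P_{j+1,l+1}$. Unlabelled sums run over $0\le j,l\le n$. Put

$$\alpha_{jl}=|P_{jl}-P'_{jl}|^2,\qquad\beta_{jl}=\tfrac12\big(|P_{jl}|^2+|P'_{jl}|^2\big).$$

We have $\mathcal E(f)=\|[P,S_f]\|_2^2=\sum|f_lP_{jl}-f_jP'_{jl}|^2$. Symmetrising in $j,l$ and polarising gives

$$\mathcal E(f,h)=\sum\Big(\tfrac12(f_jh_l+f_lh_j)\,\alpha_{jl}+(f_j-f_l)(h_j-h_l)\,\beta_{jl}\Big).\tag{6}$$

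Write $\theta_k=\theta+\xi_k$, with $\xi_0=\xi_n=0$. Then $|\xi_k|\le\delta/4\le\varepsilon/2$. We assume $\delta\le2$. Set

$$v_k=a_k+\mathrm ib_k=r_ke^{\mathrm i\xi_k}.$$

Then $V_1=\cos\theta\,S_a-\sin\theta\,S_b$ and $V_2^\dagger=\sin\theta\,S_a+\cos\theta\,S_b$. Therefore

$$N:=\mathrm{In}+\mathrm{Out}=\mathcal E(a)+\mathcal E(b),\qquad \mathrm{In}-\mathrm{Out}=\cos2\theta\,\big(\mathcal F(a)-\mathcal F(b)\big)-2\sin2\theta\,\mathcal F(a,b).\tag{7}$$

With $\zeta_{jl}=\xi_j-\xi_l\in[-1,1]$, define

$$K=\sum r_jr_l\alpha_{jl},\qquad Y=\sum(r_j-r_l)^2\beta_{jl},\qquad X=\sum r_jr_l\zeta_{jl}^2\beta_{jl}.$$

By (6),

$$N=\sum\big(r_jr_l\cos\zeta_{jl}\,\alpha_{jl}+|v_j-v_l|^2\beta_{jl}\big),\qquad |v_j-v_l|^2=(r_j-r_l)^2+4r_jr_l\sin^2(\zeta_{jl}/2).$$

Hence

$$\mathcal E(r)=K+Y\le K+Y+X\le2N.\tag{8}$$

### 6.2 Proof of Theorem 1

The key point is that two quantities are small relative to $N$, whatever $n$ and $P$ are.

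**Lemma 3.** *If $\varepsilon\le1$, then $|\mathcal F(b)|+|\mathcal E(a,b)|\le C\varepsilon N$.*

*Proof.* **The term $\mathcal F(b)$.** Let $h_k=r_k\sin^2\xi_k$. By (4), $\mathcal F(b)=\mathcal F(r,h)$. Moreover,

$$h_jh_l\le\varepsilon^4r_jr_l,\qquad|h_j-h_l|\le\varepsilon^2|r_j-r_l|+\varepsilon\sqrt{r_jr_l}\,|\zeta_{jl}|.$$

So $\mathcal E(h)\le2\varepsilon^2(K+Y+X)$ by (6). Now (4) and (8) give $|\mathcal F(b)|\le3\varepsilon N$.

**Linearisation of $\mathcal E(a,b)$.** Write $E_k/T=kg+c+u_k$ with $|u_k|\le\varepsilon$. Set $u_0=u_1$, $u_{n+1}=u_n$ and $\nu_k=u_{k+1}-u_k$. Then $\xi_k=\Theta(g+\nu_k)-\Theta(g)$ for $0\le k\le n$. Let

$$W_{jl}=r_j^2-r_l^2=(j-l)(n-j-l),$$

and note that

$$|W_{jl}|\le(r_j-r_l)^2+2\sqrt{r_jr_l}\,|r_j-r_l|.\tag{9}$$

In (6) for $\mathcal E(a,b)$, the coefficient of $\alpha_{jl}$ is $\frac12r_jr_l\sin(\xi_j+\xi_l)=O(\varepsilon r_jr_l)$. The coefficient of $\beta_{jl}$ is $\frac12\operatorname{Im}(v_j-v_l)^2$. Since

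$$(v_j-v_l)^2=e^{\mathrm i(\xi_j+\xi_l)}\big(r_je^{\mathrm i\zeta_{jl}/2}-r_le^{-\mathrm i\zeta_{jl}/2}\big)^2,$$

this coefficient equals $\frac12W_{jl}\sin\zeta_{jl}+O(\varepsilon|v_j-v_l|^2)$.

The mean value theorem and $|\Theta''/\Theta'|\le\frac12$ give

$$\sin\zeta_{jl}=\Theta'(g)(\nu_j-\nu_l)+O(\varepsilon|\zeta_{jl}|).$$

By (9) and (8), $\sum|W_{jl}\zeta_{jl}|\beta_{jl}\le Y+2\sqrt{XY}\le4N$. Altogether,

$$\mathcal E(a,b)=\tfrac12\Theta'(g)\,G+O(\varepsilon N),\qquad G:=\sum W_{jl}(\nu_j-\nu_l)\beta_{jl}.$$

**Summation by parts.** For a real array $U_{jl}$, put $U'_{jl}=U_{j+1,l+1}$. Entrywise,

$$(U'-U)\beta=U'|P'|^2-U|P|^2-\tfrac12(U+U')(|P'|^2-|P|^2).$$

Since $W_{j-1,l-1}-W_{jl}=2(j-l)$, it follows that

$$\sum W_{jl}(U'_{jl}-U_{jl})\beta_{jl}=2\sum(j-l)U_{jl}|P_{jl}|^2-\tfrac12\sum W_{jl}(U_{jl}+U'_{jl})\big(|P'_{jl}|^2-|P_{jl}|^2\big).\tag{10}$$

The quantity $\big||P'_{jl}|^2-|P_{jl}|^2\big|$ is bounded both by $2\beta_{jl}$ and by $2\sqrt{\alpha_{jl}\beta_{jl}}$. So (9) gives

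$$\Omega:=\sum|W_{jl}|\,\big||P'_{jl}|^2-|P_{jl}|^2\big|\le2Y+4\sqrt{KY}\le8N .$$

First take $U_{jl}=\operatorname{sgn}(j-l)$ in (10). The left side vanishes, so

$$2\sum|j-l||P_{jl}|^2\le\Omega.$$

Then take $U_{jl}=u_j-u_l$. The left side is $G$, and $|U_{jl}|\le2\varepsilon$. Hence $|G|\le4\varepsilon\Omega\le32\varepsilon N$. ∎

*Proof of Theorem 1.* We take $C_0\ge2$, so $p>0$ forces $\varepsilon\le1$. Let $\lambda$ and $\mu$ be the larger and the smaller of $\cos2\theta$ and $\sin2\theta$. Adding $2\cos2\theta\,\mathcal F(b)+2\mu\,\mathcal E(a,b)$ to $\mathrm{In}-\mathrm{Out}$ in (7) gives

$$\begin{aligned}&\cos2\theta\,\big(\mathcal E_+(a)+\mathcal E_+(b)\big)-2(\sin2\theta-\mu)\,\mathcal E_+(a,b)\\ -\,&\cos2\theta\,\big(\mathcal E_-(a)+\mathcal E_-(b)\big)+2(\sin2\theta+\mu)\,\mathcal E_-(a,b).\end{aligned}$$

We have $2|\mathcal E_\pm(a,b)|\le\mathcal E_\pm(a)+\mathcal E_\pm(b)$, and

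$$\cos2\theta+\sin2\theta-\mu=\lambda,\qquad\sin2\theta+\mu-\cos2\theta\le\lambda.$$

So the expression is at most $\lambda N$. By Lemma 3,

$$\mathrm{In}-\mathrm{Out}\le(\lambda+C\varepsilon)(\mathrm{In}+\mathrm{Out}).$$

The function $(1-t)/(1+t)$ is decreasing and $2$-Lipschitz for $t\ge0$. It maps $\cos2\theta$ to $q$ and $\sin2\theta$ to $q^*$. Hence $\mathrm{Out}\ge(\hat q-2C\varepsilon)\,\mathrm{In}$ for every $P$, and Lemma 1 applies with $C_0=\max\{2,2C\}$.

Finally, $qe^{-\delta}\ge q-2\varepsilon\ge p$, so $d\prec d^n(p)$ by (3). The remaining assertions follow. ∎

### 6.3 Proof of Theorem 3

**Lemma 4.** *If $P$ has rank $k\ge1$, then $1+\mathcal E(r)\ge C^{-1}k^{-4/3}n^{2/3}$.*

*Proof.* Put $F=1+\mathcal E(r)$ and $R=\operatorname{diag}(r_1,\dots,r_n)$. Then

$$\|QRP\|_2^2=\tfrac12\sum(r_j-r_l)^2|P_{jl}|^2\le Y\le F.$$

Take a unit eigenvector $\psi$ of $PRP$ in the range of $P$, with eigenvalue $\sigma$. It satisfies $\|(R-\sigma)\psi\|^2\le F$ and $|\psi_j|^2\le P_{jj}$. Chebyshev's inequality gives

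$$\sum_{j\in J}P_{jj}\ge\tfrac34,\qquad J:=\{1\le j\le n\mid|r_j-\sigma|\le2\sqrt F\}.\tag{11}$$

Next apply (4) and (5) to $r$ and a suitable sequence of signs. This gives

$$\sum_lr_l|P_{ll}-P_{l+1,l+1}|\le\sqrt{2kF}.$$

Some index $i\in[n/4,3n/4]$ has $P_{ii}\le Ck/n$. Let $\tilde r_j=r_{\min\{j,n-1\}}$. By concavity of $r$, every edge $(l,l+1)$ between $i$ and $j$ has $r_l\ge\tilde r_j/2$. Telescoping from $i$ to $j$ yields

$$\tilde r_jP_{jj}\le Ck\sqrt F\qquad(1\le j\le n).\tag{12}$$

Write $j=\frac n2(1-\cos\phi_j)$ with $\phi_j\in[0,\pi]$. Then $r_j=\frac n2\sin\phi_j$, and

$$\frac1{\sqrt2\,\tilde r_j}\le\phi_j-\phi_{j-1}=\int_{j-1}^j\frac{\mathrm dx}{\sqrt{x(n-x)}}\le Cn^{-1/2}.$$

The condition $|\frac n2\sin\phi-\sigma|\le2\sqrt F$ defines at most two intervals in $[0,\pi]$, each of length at most $CF^{1/4}n^{-1/2}$. The intervals $[\phi_{j-1},\phi_j]$, $j\in J$, do not overlap and lie within $Cn^{-1/2}$ of these. So

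$$\sum_{j\in J}1/\tilde r_j\le CF^{1/4}n^{-1/2}.$$

With (11) and (12), this gives $\frac34\le CkF^{3/4}n^{-1/2}$. ∎

*Proof of Theorem 3.* Fix $m$, and consider projections with $1\le\operatorname{rank}P\le m$. By (5),

$$\mathcal E(b)\le2m(n\delta_n/8)^2=o(n^{2/3}).$$

By (8) and Lemma 4, $N\ge c_mn^{2/3}$ for large $n$, with $c_m>0$. Hence (7) gives, uniformly in these $P$,

$$\mathrm{In}-\mathrm{Out}\le\cos2\theta\,N+2\sqrt{N\mathcal E(b)}=(\cos2\theta+o(1))N.$$

So for each fixed $\kappa\in(0,1)$ and all large $n$, they satisfy $\mathrm{Out}\ge\kappa q\,\mathrm{In}$.

Let $z'_k\propto\kappa^{k-1}z_k$ for $k\le m$, and $z'_k=0$ for $k>m$. Then $z\prec z'$ by (3). Lemma 1 applies to $z'$, since its hypothesis is trivial for ranks $k\ge m$.

Because $z_k\le q^{k-1}$, we have $\|z'-z\|_1\to0$ as $m\to\infty$ and $\kappa\to1$, uniformly in $z$ and $n$. For the last assertion, take $z=d^n(qe^{-\delta_n})\succ d$. ∎

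### 6.4 Proof of Theorem 2

From here on, constants may depend on $g$ and $m$. Both constructions use the following consequence of Lemma 2.

**Lemma 5.** *Suppose $\delta_n\to0$ and (2) holds for every $m\ge2$, with limiting toy models $\Lambda'_m$. If decreasing vectors $y^m\in\overline{\mathfrak{reach}_{\Lambda'_m}(d^m(q))}$ converge to $x$ in $\ell^1$, then $x\in\mathcal R_\infty$.*

*Proof.* A unitary brings $\rho_{\sf Gibbs}$ within $2q^m+o(1)$ of $\Psi\operatorname{diag}(d^m(q))\Psi^\dagger$ in trace norm. Elements of $\mathcal S$ contract this norm, and the ordered spectrum is $1$-Lipschitz from the trace norm to $\ell^1$. Lemma 2 therefore gives

$$\limsup_n\operatorname{dist}(x,\mathcal R_n)\le\|x-y^m\|_1+2q^m.$$

Let $m\to\infty$. ∎

*Proof of Theorem 2.* The inclusion $\mathcal R_\infty\subseteq\mathcal P(\hat q)$ is part of Theorem 1.

For the converse, put $c=\cos\theta$, $s=\sin\theta$, $\xi=|\Theta'(g)|\eta_n$ and $\omega=n\xi/2$. Then

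$$\theta_k=\theta\quad(k\le n/2-1),\qquad\theta_k=\theta+(-1)^k\xi+O(\eta_n^2)\quad(k>n/2).$$

Choose an even integer $\ell\sim n^{2/3}$. A *bump* is a unit vector supported on $\ell$ consecutive levels, with entries proportional to $\sin(\pi j/(\ell+1))$, $1\le j\le\ell$. Shifting a bump by one level changes it by $O(1/\ell)$ in norm.

Take $m-1$ bumps with disjoint supports, all at distances between $3$ and $O(\ell)$ from $n/2$. One of them, $\phi^+$, lies above $n/2$. The others, $\psi_3,\dots,\psi_m$, lie below it. Put $\phi^-_k=(-1)^k\phi^+_k$. By reflection symmetry, $\phi^-\perp\phi^+$.

In this region $r_k=n/2+O(n^{1/3})$. Write $\simeq$ for equality up to an error of norm $O(n^{1/3}+n\eta_n^2)$. By hypothesis this error is $o(\omega)$. From (1),

$$V_1\phi^\pm\simeq\pm\tfrac n2(c\phi^\pm-s\xi\phi^\mp),\qquad V_2\phi^\pm\simeq\pm\tfrac n2(s\phi^\pm-c\xi\phi^\mp).$$

For $l\ge3$ we have $V_1\psi_l\simeq\frac n2c\psi_l$ and $V_2\psi_l\simeq\frac n2s\psi_l$.

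Now let $\psi_1$ and $\psi_2$ be the normalisations of the orthogonal vectors $\phi^+-\frac\xi2\phi^-$ and $\phi^-+\frac\xi2\phi^+$. Then

$$\begin{aligned}V_1\psi_1&\simeq\tfrac n2c\,\psi_1+\omega(c-s)\psi_2,&\qquad V_1\psi_2&\simeq-\tfrac n2c\,\psi_2+\omega(c+s)\psi_1,\\ V_2\psi_1&\simeq\tfrac n2s\,\psi_1-\omega(c-s)\psi_2,& V_2\psi_2&\simeq-\tfrac n2s\,\psi_2+\omega(c+s)\psi_1.\end{aligned}$$

This is (2). The model $\Lambda'_m$ has only two jumps: $1\to2$ with rate $2(c-s)^2$, and $2\to1$ with rate $2(c+s)^2$. Their ratio is

$$\Big(\frac{c-s}{c+s}\Big)^2=q^*.$$

By Trotter's formula, $\Lambda'_m$ can follow any sum of permuted copies of its generator. We use two such sums.

- Summing over the pairs $(k,k+1)$ gives an irreducible birth–death chain, which relaxes to $d^m(q^*)$.
- Summing over both orientations of one pair gives symmetric mixing of that pair. Together with permutations, this yields all T-transforms in the closure.

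Every vector majorised by a given one is obtained from it by T-transforms [10]. So from $d^m(q)$ one can approach every $y\prec d^m(\hat q)$.

Given $x\in\mathcal P(\hat q)$, define $y^m$ by

$$y^m_{\le k}=\min\Big\{\frac{x_{\le k}}{x_{\le m}},\ \frac{1-\hat q^k}{1-\hat q^m}\Big\},\qquad0\le k\le m.$$

These partial sums are increasing and concave in $k$. Hence $y^m$ is a decreasing probability vector, and $y^m\prec d^m(\hat q)$. It converges to $x$ entrywise, and therefore in $\ell^1$. Lemma 5 finishes the proof. ∎

### 6.5 Proof of Theorem 4

Let $\ell=\ell_n$ satisfy $n^{1/2}\ll\ell\ll n^{2/3}$. Put

$$k_0=\Big\lfloor\frac n2-\frac{n^2\cos2\theta}{4\ell^2}\Big\rfloor,\qquad x_k=\frac{k-k_0}{\ell},\qquad\omega=\frac{r_{k_0}}{\ell}.$$

Then $k_0\sim n/2$ and $r_{k_0}\sim n/2$. We show that $\mathcal R_\infty=\mathcal P$ whenever $\delta_n\to0$ and, for some $L=L_n\to\infty$,

$$g_k-g_{k_0}=\frac{4x_k}{\ell}\ \text{ if }|x_k|\le L,\qquad|g_k-g_{k_0}|\le\frac{4|x_k|}{\ell}\ \text{ for all }k.\tag{13}$$

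Uniformly for bounded $x_k$,

$$\frac{r_k-r_{k_0}}{\omega}=\frac{(n-2k_0)\ell^2x_k-\ell^3x_k^2}{r_{k_0}(r_k+r_{k_0})}=x_k\cos2\theta+o(1),\qquad\ell(\theta_k-\theta_{k_0})=-x_k\sin2\theta+o(1).$$

Both expressions are $O(1+x_k^2)$ for $0\le k\le n$, where we set the irrelevant angles $\theta_0,\theta_n$ equal to $\theta_{k_0}$. Since $\theta_{k_0}\to\theta$, we obtain

$$\frac{r_ke^{\mathrm i\theta_k}-r_{k_0}e^{\mathrm i\theta_{k_0}}}{\omega}=e^{\mathrm i\theta}(\cos2\theta-\mathrm i\sin2\theta)x_k+o(1)=e^{-\mathrm i\theta}x_k+o(1),\tag{14}$$

again with the global bound $O(1+x_k^2)$.

For a Schwartz function $h$, let $[h]\in\mathbb C^n$ have entries $\ell^{-1/2}h(x_k)$. Take real and imaginary parts in (14), and use $\ell\big(h(x_{k\pm1})-h(x_k)\big)=\pm h'(x_k)+o(1)$. The rapid decay of $h$ controls the tails, so in norm

$$\begin{aligned}\omega^{-1}(V_1-r_{k_0}\cos\theta_{k_0})[h]&=\cos\theta\,[xh+h']+o(1),\\ \omega^{-1}(V_2-r_{k_0}\sin\theta_{k_0})[h]&=-\sin\theta\,[xh+h']+o(1).\end{aligned}$$

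Thus, up to scalars, both Lindblad terms act as the same annihilation operator.

The Hermite functions $h_0,\dots,h_{m-1}$ satisfy $xh_l+h_l'=\sqrt{2l}\,h_{l-1}$. Let $\Phi$ have columns $[h_l]$. By convergence of Riemann sums, $\Phi^\dagger\Phi\to\mathbb 1$. The matrices $D_i$ are scalar here, so $\Psi=\Phi(\Phi^\dagger\Phi)^{-1/2}$ satisfies (2).

The model $\Lambda'_m$ has only the jumps $l\to l-1$, with rates $2l$. By Theorem A it approaches every point of $\Delta^{m-1}$. Applying Lemma 5 to the normalised truncations of any $x\in\mathcal P$ gives $\mathcal R_\infty=\mathcal P$.

For (b), take $\ell=2\chi_n^{-1/2}$. Then (13) holds, and $\delta_n\le n\chi_n/2\to0$.

For (a), choose $L\to\infty$ with

$$L\le n^{1/12},\qquad4L^2\le\min\{\bar\varepsilon_n,\ n^{2/3}\bar\delta_n\},$$

and put $\ell=n^{2/3}/L$. Let $g_k=g+4x_k/\ell$ for $|x_k|\le L$, and $g_k=g$ otherwise. Then (13) holds, and for large $n$

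$$\delta_n\le4L^2n^{-2/3}\le\min\{\bar\delta_n,\ 4n^{-1/2}\},\qquad\varepsilon_n\le\sum_{1\le j\le L\ell}\frac{4j}{\ell^2}\le4L^2\le\bar\varepsilon_n.\qquad∎$$

*Conclusion and Outlook* — Under Assumption A, the toy-model bound of [1] holds for the full quantum system. Close to Assumption A, the two systems can differ sharply. For hot baths ($g<g_c$), the best bound that tolerates small level displacements in all dimensions is the one at the dual temperature. If only the gaps are controlled, to a precision much coarser than $n^{-2/3}$, no bound on fixed spectra remains in the limit.

Both effects rely on interference between transitions that share a Lindblad term in (1). By the proof of Corollary 1, they disappear when each transition has its own pair of terms. We have not determined $\mathcal R_\infty$ in the critical regimes $\delta_n\asymp n^{-2/3}$ and $\varepsilon_n\asymp1$.
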